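# Inverse Distillation of Diffusion Language Models at Positive Temperature: Uniqueness and an Order-Optimal KL Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse distillation trains a fast text generator by minimizing the gap between the losses of a teacher denoiser and a denoiser refitted to the generator. For hard tokens, this gap is known to dominate the KL divergence to the data. Training with uniform diffusion, however, uses two relaxations outside this guarantee: the generator outputs probability vectors, and the denoisers read softmax-relaxed Gaussian states. We prove a guarantee with both relaxations in place, for the sequence loss that sums over positions. At every positive temperature, the data distribution is the only minimizer. Moreover, the loss is at least $c(\log N)/N$ times the KL divergence from the rounded generator to the data. Here $N$ is the vocabulary size, and $c$ is an absolute constant, independent of the sequence length. The order $(\log N)/N$ is optimal. In particular, the hard-token constant $1$ fails at every positive temperature.

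## 1. Introduction

Diffusion language models (Austin et al., 2021; Lou et al., 2024) produce text through many denoising steps, which makes sampling expensive. Li et al. (2026) reduce this cost with Inverse-distilled Diffusion Language Models (IDLM). Their Theorem 3.1 states that, with an exact teacher and an exact inner minimization,

$$\mathcal L_{\rm IDLM}(\theta)\ge D_{\rm KL}(p_\theta\|p^*),\qquad \mathcal L_{\rm IDLM}(\theta)=0\iff p_\theta=p^*.\tag{1}$$

Their proof concerns one-hot generators. It explicitly excludes the factorized sequence loss and the Duo parameterization (Sahoo et al., 2025) at positive temperature. Gromadskii et al. (2026) have since proved the sequence-level bound for masked diffusion.

The relaxed objective for uniform diffusion raises different obstacles. The relaxed Duo loss is not an evidence bound, so the path-measure identity behind (1) does not apply. A probability vector also enters the Gaussian state directly, so it cannot be replaced by a token sampled from it. Finally, the KL divergence from a generator with soft outputs to the data is infinite. Any useful inequality must therefore pass through a decoding step.

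**Contributions.** We extend the IDLM theorem to this objective.

1. We bound the KL divergence of the argmax-rounded generator by the loss, for every temperature, sequence length and data distribution (§3.1).
2. We prove uniqueness among all simplex-valued generators, and show that a small loss forces the outputs to be nearly one-hot (§3.1).
3. We show that the best constant in the KL bound has order $(\log N)/N$ (§3.2).

## 2. Preliminaries

**Notations.** Let $\mathcal V=\{e_1,\dots,e_N\}$ be the one-hot tokens, with $N\ge2$, and let $\Delta$ be their convex hull. The data distribution $p^*$ is any law on $\mathcal V^L$. We write $|\cdot|$ for the Euclidean norm and $\mathbb E[F;A]$ for $\mathbb E[F1_A]$. The letters $c,C$ denote positive absolute constants, which may change between lines.

### 2.1 Uniform Diffusion with Gaussian Relaxation

**Forward process.** Given $X\in\Delta^L$, Duo forms $w_t=\tilde\alpha_tX+\sqrt{1-\tilde\alpha_t^2}\,\xi$ with standard Gaussian $\xi$. We index noise levels by $\gamma=\tilde\alpha_t/\sqrt{1-\tilde\alpha_t^2}\in(0,\infty)$ and rescale:

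$$W=\gamma X+\xi,\qquad I^\ell=\arg\max_i W_i^\ell .$$

For a single token, put

$$a=\mathbb P\big(\arg\max(\gamma e_1+\xi)=1\big),\qquad b=\frac{1-a}{N-1},\qquad \alpha=a-b,\qquad \rho=\frac ab .$$

If $X^\ell$ is one-hot, then $I^\ell$ has law $q(X^\ell)$, where $q(x)=\alpha x+b\vec1$ is the uniform kernel.

**Training loss.** At temperature $\tau>0$, a denoiser $f$ reads $\gamma$ and $(\operatorname{softmax}(w_t^\ell/\tau))_{\ell\le L}$ and returns $(f^\ell)_{\ell\le L}\in\Delta^L$. Let $D(u,v)=u\log(u/v)-u+v$ and $\sigma=\alpha'/(N\alpha)$, where the prime is a derivative in $\gamma$. For $X\sim\mu$, the loss at level $\gamma$ is

$$\mathcal L_\gamma(f,\mu)=\sigma\sum_{\ell=1}^L\mathbb E\sum_{j\ne I^\ell}D\left(\frac{q_j(X^\ell)}{q_{I^\ell}(X^\ell)},\frac{q_j(f^\ell)}{q_{I^\ell}(f^\ell)}\right).$$

For positive probability vectors $u,v$, we have

$$\sum_{j\ne i}D\Big(\frac{u_j}{u_i},\frac{v_j}{v_i}\Big)=\frac1{u_i}\Big[D_{\rm KL}(u\|v)+\frac{u_i}{v_i}-\log\frac{u_i}{v_i}-1\Big].$$

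Thus $\mathcal L_\gamma$ uses exactly the integrand $g_{\rm Duo}$ of Li et al. (2026, Appendix C), with unit time weight and after the change of variable $t\mapsto\gamma$.

### 2.2 Inverse Distillation

Let $\mu$ be the law on $\Delta^L$ of the output of the student $G_\theta$. The teacher $f^*$ minimizes $\mathcal L_\gamma(\cdot,p^*)$ at each level. The relaxed objective is

$$\mathcal L^\tau_{\rm IDLM}(\mu)=\int_0^\infty\mathcal G_\gamma(\mu)\,\mathrm d\gamma,\qquad \mathcal G_\gamma(\mu)=\mathcal L_\gamma(f^*,\mu)-\min_f\mathcal L_\gamma(f,\mu).$$

The inner minimizer is called the *fake* model. As in (1), both minimizations are exact. We take them over all measurable denoisers.

## 3. Guarantees for the Relaxed Objective

We state the main theorem (§3.1), show that its constant has the right order (§3.2), and treat categorical decoding (§3.3). The proofs are in Appendix A.

### 3.1 Unique Solution and KL Bound

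Let $\bar p_\mu$ be the law obtained by rounding each $X^\ell$ to the token with the largest coordinate. Ties are broken uniformly and independently.

**Theorem 3.1 (Unique solution at positive temperature).** *There is an absolute constant $c>0$ such that the following hold for all $N\ge2$, $L\ge1$, $\tau>0$, all laws $p^*$ on $\mathcal V^L$ and all laws $\mu$ on $\Delta^L$.*

*(a) The loss controls the rounded student:*

$$\mathcal L^\tau_{\rm IDLM}(\mu)\ \ge\ c\,\frac{\log N}{N}\,D_{\rm KL}(\bar p_\mu\|p^*).$$

*(b) The loss controls the distance to one-hot outputs:*

$$\mathcal L^\tau_{\rm IDLM}(\mu)\ \ge\ \frac c{N^3}\sum_{\ell=1}^L\Big(\mathbb E\big[1-|X^\ell|^2\big]\Big)^2 .$$

*(c) For each fixed $\gamma>0$, we have $\mathcal G_\gamma(\mu)=0$ if and only if $\mu=p^*$. In particular,*

$$\mathcal L^\tau_{\rm IDLM}(\mu)=0\iff\mu=p^* .$$

Part (c) needs only one noise level. Uniqueness therefore survives positive time weights and restriction to a window of noise levels.

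**Probabilistic intuition.** After an explicit change of coordinates, the teacher is a Gaussian posterior mean, which is smooth in $W$. The fake model of a soft student jumps where the hard token $I^\ell$ changes. Between jumps, it varies more slowly than the posterior of a one-hot variable. The teacher can reproduce neither feature, so both contribute to the loss.

These two effects detect softness only where the hard token is nearly tied or the teacher doubts it. The main work is to show that the cost of rounding is controlled by the same region. This comparison is made for one position conditionally on all others, so no factor of $L$ appears.

### 3.2 Optimality of the Constant

Let $M_N$ be the expected maximum of $N$ independent standard Gaussians, and put $\chi_N=NM_N^2/(N-1)^2$.

**Theorem 3.2 (Optimal order).** *The loss $\mathcal L^\tau_{\rm IDLM}$ does not depend on $\tau>0$. Let $p^*$ be uniform on the two sequences $(e_1,\dots,e_1)$ and $(e_2,\dots,e_2)$, and let $\mu$ be the point mass on the first. Then*

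$$\lim_{L\to\infty}\frac{\mathcal L^\tau_{\rm IDLM}(\mu)}{D_{\rm KL}(\mu\|p^*)}=\chi_N,\qquad \chi_N\le\frac{8\log N}N,\qquad \chi_N<1 .$$

For $N=2$ the limit is $2/\pi$, the classical low-signal efficiency of one-bit quantization. The student in this example is one-hot. Allowing soft outputs therefore changes the best constant by at most an absolute factor.

Theorem 3.2 also clarifies the zero-temperature limit. The argument for (1) replaces the input by a hard token *before* the denoisers are optimized. If one optimizes first and then lets $\tau\to0$, the sequence-level inequality with constant $1$ is false.

### 3.3 Categorical Decoding

Let $p^{\rm cat}_\mu$ be the law obtained by sampling each token from $X^\ell$, independently given $X$.

**Corollary 3.3.** *In the setting of Theorem 3.1,*

$$\mathrm{TV}(p^{\rm cat}_\mu,p^*)\le C\sqrt{LN^3\,\mathcal L^\tau_{\rm IDLM}(\mu)} .$$

*However, $D_{\rm KL}(p^{\rm cat}_\mu\|p^*)$ can be infinite while the loss is finite.*

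Thus categorical decoding cannot replace rounding in Theorem 3.1(a).

## 4. Related Works

**Inverse distillation.** The loss gap was developed for continuous models by Gushchin et al. (2025) and Kornilov et al. (2025). The objective studied here, including both relaxations, is due to Li et al. (2026). Hoogeboom et al. (2026) use a related gap, with hard samples for uniform diffusion.

**Sequence-level bounds.** Gromadskii et al. (2026, Proposition 1) prove the inequality in (1) for masked sequences. They allow an arbitrary reference denoiser and compare with its output law. For exact teachers and hard tokens, the score-entropy gap can also be identified with a KL divergence by subtracting two instances of the likelihood formula of Jeon et al. (2025). In both works the denoiser observes a state of the discrete chain that defines the loss. This fails at positive temperature, and Theorem 3.2 shows that the conclusion changes.

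**Simplex-valued students.** The closest uniqueness result is Theorem 1 of Le Van Kiem et al. (2026). It covers simplex-valued students under a different loss, the integrated KL divergence between Gaussian-noised marginals, and it is qualitative. A zero value of that loss equates the marginals directly. Here the fake model of a soft student does not estimate the Gaussian score, so that step is unavailable.

**Tools.** The coordinate change in Lemma A.1 is the Bayes conversion that Gourevitch et al. (2026) use for hard-token uniform diffusion. Identity (9) is a version of the mismatched estimation formula of Verdú (2010). We also use the Gaussian isoperimetric inequality (Borell, 1975; Sudakov and Tsirelson, 1978).

## 5. Discussion and Conclusion

The two relaxations that make IDLM differentiable for uniform diffusion create no additional global minimizers. The relaxed loss also controls the KL divergence of rounded samples, with a constant of order $(\log N)/N$ that is uniform in the sequence length.

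### 5.1 Limitations and Future Work

We retain the assumption of exact teacher and fake models. In particular, independence of $\tau$ uses unrestricted denoisers, whereas a finite network may be unable to invert a sharp softmax. The results concern the student's output law under its training latent distribution. They do not address the composed few-step sampler or the convergence of training. We have not optimized $c$, and we do not claim that the factor $N^{-3}$ in part (b) is optimal.

## References

- J. Austin, D. Johnson, J. Ho, D. Tarlow, R. van den Berg. Structured denoising diffusion models in discrete state-spaces. NeurIPS, 2021.
- C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 1975.
- S. Gourevitch et al. Uniform diffusion models revisited: leave-one-out denoiser and absorbing state reformulation. arXiv:2605.22765, 2026.
- V. Gromadskii et al. IDRF: inverse-distilled reward fine-tuning of masked discrete diffusion models. arXiv:2610.03641, 2026.
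- N. Gushchin et al. Inverse bridge matching distillation. ICML, 2025.
- E. Hoogeboom, D. Ruhe, J. Heek, T. Mensink, T. Salimans. Beyond single tokens: distilling discrete diffusion models via discrete MMD. arXiv:2603.20155, 2026.
- M. Jeon, S. Shin, D. Jeon, A. No. Information-theoretic discrete diffusion. NeurIPS, 2025. arXiv:2510.24088.
- N. Kornilov et al. Universal inverse distillation for matching models with real-data supervision (no GANs). Preprint, 2025.
- P. Le Van Kiem, D. Shariatian, U. Simsekli, A. Durmus. Distribution matching distillation for continuous diffusion language models. arXiv:2609.40235, 2026.
- D. Li, N. Gushchin, D. Abulkhanov, E. Moulines, I. Oseledets, M. Panov, A. Korotin. IDLM: inverse-distilled diffusion language models. ICML, 2026. arXiv:2602.19066.
- A. Lou, C. Meng, S. Ermon. Discrete diffusion modeling by estimating the ratios of the data distribution. ICML, 2024.
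- S. S. Sahoo et al. The diffusion duality. ICML, 2025. arXiv:2506.10892.
- V. Sudakov, B. Tsirelson. Extremal properties of half-spaces for spherically invariant measures. *J. Soviet Math.* 9, 1978.
- S. Verdú. Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory* 56, 2010.

## Appendix A. Proofs

**Notation and standard facts.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We use three standard facts.

- *Integration by parts:* $\mathbb E\,\partial_vF(\xi)=\mathbb E[F(\xi)\langle v,\xi\rangle]$ for Lipschitz $F$.
- *Isoperimetry:* if a Borel set has standard Gaussian measure $\Phi(z)$, its Euclidean $h$-neighbourhood has measure at least $\Phi(z+h)$.
- *Mills' bounds:* $c\,\varphi(z)\le(1+z)\Phi(-z)\le C\varphi(z)$ for $z\ge0$.

For a law $p$ on $\mathcal V^L$, set

$$Z_p(z)=\sum_yp(y)\,\mathrm e^{\langle z,y\rangle},\qquad \pi^p=(\nabla\log Z_p)(\gamma W)\in\Delta^L .$$

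All $y\in\mathcal V^L$ have the same norm, so $\pi^p$ is the posterior mean computed with prior $p$. Write $\pi^*=\pi^{p^*}$. Expectations are taken with $X\sim\mu$, and $\mathbb E_x$ conditions on $X=x$.

### A.1 Connection with the Main Text

Define

$$T_ix=\frac{x+(\rho-1)x_ie_i}{1+(\rho-1)x_i},\qquad s_j(v,i)=1+(\rho-1)\Big(v_j-\frac{v_i}\rho\Big)\quad(j\ne i).$$

The map $T_i$ is a bijection of $\Delta$ that fixes every vertex. Put $\hat\pi^\ell=\mathbb E[T_{I^\ell}X^\ell\mid W]$ and

$$\kappa(\gamma)=\frac{\sigma(\rho-1)^2}{4\rho}=\frac{\alpha a'}{4a(1-a)} .$$

**Lemma A.1 (Form of the gap).** *For every $\tau>0$,*

$$\mathcal G_\gamma(\mu)=\sigma\sum_\ell\mathbb E\sum_{j\ne I^\ell}D\big(s_j(\hat\pi^\ell,I^\ell),s_j(\pi^{*\ell},I^\ell)\big)\ \ge\ \kappa(\gamma)\sum_\ell\mathbb E|\hat\pi^\ell-\pi^{*\ell}|^2 .$$

*Proof.* Substitution gives $q_j(x)/q_i(x)=s_j(T_ix,i)$. Hence, on $\Delta$, each $s_j$ lies in $[1/\rho,\rho]$, and $\sum_{j\ne i}s_j\le1/b=\rho+N-1$.

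Take $v,v'\in\Delta$ with scores $s,s'$, and let $\varepsilon=v-v'$. Since $\sum_j\varepsilon_j=0$,

$$\sum_{j\ne i}(s_j-s_j')^2\ge(\rho-1)^2\sum_{j\ne i}\varepsilon_j^2,\qquad \sum_{j\ne i}(s_j-s'_j)=-(\rho-1)\frac{\rho+N-1}\rho\,\varepsilon_i .$$

By Taylor's theorem, $D(y,y')=(y-y')^2/(2z)$ for some $z$ between $y$ and $y'$. The first relation therefore bounds $\sum_{j\ne i}D(s_j,s_j')$ below by $\frac{(\rho-1)^2}{2\rho}\sum_{j\ne i}\varepsilon_j^2$. The second, with the log-sum inequality $\sum D(s_j,s_j')\ge D(\sum s_j,\sum s_j')$, bounds it below by $\frac{(\rho-1)^2}{2\rho}\varepsilon_i^2$. Averaging gives

$$\sum_{j\ne i}D(s_j,s_j')\ge\frac{(\rho-1)^2}{4\rho}|\varepsilon|^2 .\tag{2}$$

The softmax input determines each $W^\ell$ up to a multiple of $\vec1$. Adding such a multiple changes neither $I^\ell$ nor the posterior law of $X$, because $\langle X^\ell,\vec1\rangle=1$. The denoiser $f^\ell=T_{I^\ell}^{-1}\hat\pi^\ell$ is therefore admissible.

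For a positive bounded variable $U$, we have $\mathbb ED(U,y)=\mathbb ED(U,\mathbb EU)+D(\mathbb EU,y)$. Apply this conditionally on $W$, using that $s_j$ is affine. It shows that the denoiser above is optimal, and that the excess loss of any $f$ is

$$\sigma\sum_\ell\mathbb E\sum_{j\ne I^\ell}D\big(s_j(\hat\pi^\ell,I^\ell),s_j(T_{I^\ell}f^\ell,I^\ell)\big).$$

Taking $\mu=p^*$ and using (2) gives $T_{I^\ell}f^{*\ell}=\pi^{*\ell}$ almost surely. This holds under every $\mu$, since $W$ always has a positive density. The formula follows, and (2) gives the inequality. ∎

Set $\Gamma=1+\min(\gamma,\sqrt{\log N})$.

**Lemma A.2 (Size of the weight).** *For all $\gamma>0$, we have $(\log\rho)'\ge c$ and*

$$\kappa(\gamma)\ge c\,\frac{\log N}N\,\gamma\,\Gamma^2 .$$

*Proof.* The number $a(\gamma)$ is the Gaussian measure of $\{\xi:\xi_j-\xi_1\le\gamma\text{ for all }j\ne1\}$. The set for $\gamma+h$ contains the $h/\sqrt2$-neighbourhood of the set for $\gamma$. By isoperimetry, $\psi=\Phi^{-1}(a)$ satisfies $\psi'\ge1/\sqrt2$. Mills' bounds then give

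$$(\log\rho)'=\frac{a'}{a(1-a)}\ge c(1+|\psi|).$$

Put $n=-\psi(0)=\Phi^{-1}(1-1/N)\ge0$ and $h=\psi+n\ge\gamma/\sqrt2$. Then

$$\log N\le C(1+n)^2,\qquad \varphi(n)\ge\frac{c(1+n)}N,\qquad \alpha\ge a-\frac1N=\int_0^h\varphi(n-z)\,\mathrm dz .$$

It suffices to prove

$$\alpha\,(1+|h-n|)\ge\frac cN(1+n)^2\,h\,(1+\min(h,n))^2 .\tag{3}$$

If $n\le1$, then $\alpha\ge c\min(h,1)$ and $1+|h-n|\ge\max(h,1)$, which gives (3).

Suppose $n>1$. For $0\le z\le n$, we have $\varphi(n-z)\ge\varphi(n)\mathrm e^{nz/2}$.

- If $h\le n/2$, this gives $\alpha\ge cnh(1+h)^2/N$, while $1+|h-n|\ge n/2$.
- If $h>n/2$, it gives $\alpha\ge c(\mathrm e^{n^2/4}-1)/N\ge cn^5/N$, while $1+|h-n|\ge h/n$.

Both cases imply (3). ∎

### A.2 One-Token Estimates

In this subsection, $\gamma$ is fixed, $X$ has an arbitrary law on $\Delta$, $W=\gamma X+\xi\in\mathbb R^N$, and $I=\arg\max W$. Given $\nu,\tilde\nu\in\Delta$, define probability vectors

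$$\pi_j\propto\nu_j\mathrm e^{\gamma W_j},\qquad \tilde\pi_j\propto\tilde\nu_j\mathrm e^{\gamma W_j}.$$

Put

$$m=\mathbb E[X\mid W],\quad \hat\pi=\mathbb E[T_IX\mid W],\quad \varepsilon=\hat\pi-\pi,\quad d=\tilde\pi-\pi,$$

$$Q=\mathbb E|\varepsilon|^2,\qquad \Lambda=\mathbb E\big[|X-\pi|^2-|X-\tilde\pi|^2\big].$$

We will show that $\Lambda\le C\Gamma^2Q$. Softness is measured by

$$S=\hat\pi_I-m_I=\mathbb E[\varsigma(X_I)\mid W]\in[0,1],\qquad \varsigma(y)=\frac{(\rho-1)y(1-y)}{1+(\rho-1)y}.$$

The map $T_i$ does not decrease coordinate $i$ or increase any other, so $|\hat\pi-m|\le2S$. Finally, define

$$r=\max\Big(1-\pi_I,\ \mathrm e^{-\gamma(W_I-\max_{j\ne I}W_j)}\Big),\qquad \eta=\min(|d|,r),\qquad \mathcal A=\{r\ge\mathrm e^{-3}\}.$$

The argument has three steps. Lemma A.3 bounds $S$ on $\mathcal A$. Lemma A.4 reduces the problem to bounding $\mathbb E[\eta S]$. Lemma A.5 compares this expectation with its part on $\mathcal A$.

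**Line coordinates.** Fix $i$ and let $\overline W$ be the mean of $(W_j)_{j\ne i}$. Put $u=W_i-\overline W$ and $V=(W_j-\overline W)_{j\ne i}$. All the functions of $W$ above depend only on $(u,V)$.

Given $X=x$, the variables $u$ and $V$ are independent. With $\beta=(N-1)/N\in[1/2,1)$, their joint density has the form

$$P_x(u)=A_x(V)\exp\big(\gamma(x_i-1/N)u-\beta u^2/2\big).\tag{4}$$

Let $P$ be the average of $P_x$ over the law of $X$. In Lemmas A.3 and A.5, primes denote derivatives in $u$ at fixed $V$. We use three observations.

- We have $I=i$ exactly when $u>u_0:=\max_jV_j$, and $u_0\ge0$. For $u<u_0$, the index $I$ is constant.
- We have $(\log P)'=\gamma(m_i-1/N)-\beta u$.
- When $u$ changes by $h$, the posterior mean of a nonnegative function of $X$ changes by a factor of at most $\mathrm e^{\gamma|h|}$.

**Lemma A.3 (The gap detects softness).** *We have $\mathbb E[S^2;\mathcal A]\le CQ$. If $\gamma\le1$, then $\mathbb ES^2\le CQ$.*

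*Proof.* Fix $i$ and $V$.

*An estimate on intervals.* Let $U$ be an open interval of length $\delta\le1/\gamma$ that does not contain $u_0$. On $U$, the variable $t=(T_IX)_i$ is a fixed function of $X$ with values in $[0,1]$. Define

$$B=(1-\hat\pi_i)\,\mathbb E[t(1-X_i)\mid W]+\hat\pi_i\,\mathbb E[(1-t)X_i\mid W]\ge0 .$$

By (4),

$$\hat\pi_i'=\gamma\operatorname{Cov}(t,X_i\mid W)=\gamma\big(\hat\pi_i(1-\hat\pi_i)-B\big).$$

Since $\pi_i'=\gamma\pi_i(1-\pi_i)$, we obtain

$$|\varepsilon_i'+\gamma B|\le\gamma|\varepsilon_i| .\tag{5}$$

Each term of $B$ is a product of two posterior means of nonnegative functions. Hence $\sup_UB\le\mathrm e^2\inf_UB$.

Let $\bar\varepsilon$ be the average of $|\varepsilon_i|$ on $U$. The first and last thirds of $U$ each contain a point where $|\varepsilon_i|\le3\bar\varepsilon$. Integrating (5) between these points gives $(\gamma\delta/3)\inf_UB\le7\bar\varepsilon$. Integrating (5) from one of them to an arbitrary point of $U$ then gives

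$$\gamma\delta\sup_UB+\sup_U|\varepsilon_i|\le C\bar\varepsilon\le C\Big(\frac1\delta\int_U\varepsilon_i^2\,\mathrm du\Big)^{1/2}.\tag{6}$$

*Near the tie.* The functions $m_i$ and $\pi_i$ are continuous, and $\hat\pi_i\le m_i$ to the left of $u_0$. Therefore

$$S(u_0+)\le\varepsilon_i(u_0+)-\varepsilon_i(u_0-).$$

Take $\delta=1/(1+\gamma+u_0)$. On $[u_0-\delta,u_0+\delta]$, the density $P$ is within a factor $\mathrm e$ of $P(u_0)$. Applying (6) on both sides of $u_0$ yields

$$\delta\,(S^2P)(u_0+)\le C\int_{\mathbb R}\varepsilon_i^2P\,\mathrm du .$$

For $u>u_0$, the product $SP$ is the average of $\varsigma(x_i)P_x$. Writing $S^2P=(SP)^2/P$ and using (4), we get, for $h>0$,

$$(S^2P)(u_0+h)\le(S^2P)(u_0+)\,\mathrm e^{2\gamma h-u_0h/2-h^2/4}.$$

The integral of the exponential over $0<h\le3/\gamma$ is at most $C\min(1,1/\gamma,1/u_0)\le C\delta$. If $\gamma\le1$, the same bound holds over all $h>0$. In either range, the integral of $S^2P$ is thus at most $C\int\varepsilon_i^2P\,\mathrm du$.

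*Away from the tie.* The remaining points of $\mathcal A\cap\{I=i\}$ satisfy $u>u_0+3/\gamma$ and $1-\pi_i\ge\mathrm e^{-3}$. Since $t(1-X_i)\ge t-X_i$, we have $B\ge(1-\hat\pi_i)S$ there. Consequently,

$$\mathrm e^{-3}S\le(1-\pi_i)S\le B+|\varepsilon_i| .$$

Apply (6) on $(u-1/\gamma,u)$. On this interval $(\log P)'\le\gamma$, so $P\ge P(u)/\mathrm e$. Thus

$$(S^2P)(u)\le C\gamma\int_{u-1/\gamma}^u\varepsilon_i^2P .$$

By Fubini's theorem, these points also contribute at most $C\int\varepsilon_i^2P\,\mathrm du$.

Integrating over $V$ and summing over $i$ proves both claims. ∎

In the next two lemmas, $\nu$ and $\tilde\nu$ have positive entries.

**Lemma A.4 (Localization).** *We have $\Lambda\le CQ+C\,\mathbb E[\eta S]-\frac14\mathbb E\eta^2$.*

*Proof.* Put $K=200$, $\tilde r=1-\tilde\pi_I$ and $\omega=\min(1,Kr/\tilde r)$. On $\{\omega<1\}$, we have $1-\pi_I\le r=\omega\tilde r/K$. On this event, therefore,

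$$|d|\ge\tilde r/2,\qquad 1-\pi_I\le2\omega|d|/K .\tag{7}$$

Let $H=|X-\pi|^2-|X-\tilde\pi|^2=2\langle X-\pi,d\rangle-|d|^2$. Conditioning on $W$ gives

$$\mathbb E[\omega H]\le\mathbb E\big[\omega\big(4|d|(|\varepsilon|+S)-|d|^2\big)\big].\tag{8}$$

To bound $\mathbb E[(1-\omega)H]$, fix $X=x$ and an index $i$. Let $\Omega=(1-\omega)1_{\{I=i\}}$. For $j\ne i$, put

$$v_j=e_i-e_j,\qquad y_j=1+\tilde\pi_i-\tilde\pi_j\in[0,2],\qquad z_j=x_i-x_j .$$

The function $\Omega$ vanishes near the boundary of $\{I=i\}$ and is Lipschitz on $\mathbb R^N$. Inside this region, the derivatives of $\log r$ and $\log\tilde r$ along $v_j$ are at most $2\gamma$ in absolute value. Hence, almost everywhere,

$$|\partial_{v_j}\Omega|\le4\gamma\,\omega\,1_{\{I=i,\ \omega<1\}} .$$

Since $\langle x-e_i,\pi-e_i\rangle\ge0$, we have $|x-\pi|^2\le|x-e_i|^2+2(1-\pi_i)^2$. Expanding $\tilde\pi=e_i-\sum_{j\ne i}\tilde\pi_jv_j$ now gives

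$$H\le2(1-\pi_i)^2+\sum_{j\ne i}\tilde\pi_j(y_j-2z_j).$$

For $y\in[0,2]$, we have $y-2z\le2(1-z)(y-z)$, because the difference equals $y(1-z)^2+(2-y)z^2$.

Next integrate by parts, using $W_i\ge W_j$ on the support of $\Omega$:

$$\mathbb E_x\,\partial_{v_j}(\Omega\tilde\pi_j)=\mathbb E_x\big[\Omega\tilde\pi_j(W_i-W_j-\gamma z_j)\big]\ge-\gamma z_j\,\mathbb E_x[\Omega\tilde\pi_j].$$

Since $\partial_{v_j}\tilde\pi_j=-\gamma\tilde\pi_jy_j$, this says

$$\mathbb E_x[\Omega\tilde\pi_j(y_j-z_j)]\le\gamma^{-1}\mathbb E_x\big[\tilde\pi_j|\partial_{v_j}\Omega|\big].$$

Multiply by $2(1-z_j)\in[0,4(1-x_i)]$, sum over $j$ and $i$, and average over $x$. We obtain

$$\mathbb E[(1-\omega)H]\le\mathbb E\big[2(1-\pi_I)^2+16\,\omega\tilde r(1-m_I);\ \omega<1\big].$$

Now $1-m_I\le1-\pi_I+|\varepsilon|+S$. Combining this with (7) and (8),

$$\Lambda\le36\,\mathbb E[\omega|d|(|\varepsilon|+S)]-\Big(1-\frac{64}K-\frac8{K^2}\Big)\mathbb E[\omega|d|^2].$$

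The last coefficient exceeds $1/2$, and $36\,\omega|d||\varepsilon|\le\omega|d|^2/4+36^2|\varepsilon|^2$. Hence

$$\Lambda\le CQ+36\,\mathbb E[\omega|d|S]-\tfrac14\mathbb E[\omega|d|^2].$$

It remains to check that $\eta\le\omega|d|\le C\eta$, since then also $\omega|d|^2\ge\eta^2$. The lower bound is clear when $\omega=1$. Otherwise (7) gives $\omega|d|\ge Kr/2$. The upper bound follows from $\omega\le1$, $\omega\tilde r\le Kr$ and $|d|\le\sqrt2(r+\tilde r)$. ∎

**Lemma A.5 (Reduction to $\mathcal A$).** *For every $x\in\Delta$ and every $i$,*

$$\mathbb E_x[\eta;I=i]\le C\,\Gamma\,E_0,\qquad\text{where }E_0=\mathbb E_x[\eta;\{I=i\}\cap\mathcal A].$$

*Proof.* *Decay along lines.* Fix $V$. On $(u_0,\infty)$, the function $r$ decreases strictly from $1$ to $0$, and $|(\log r)'|\le\gamma$. Let $u_1\ge u_0+3/\gamma$ solve $r(u_1)=\mathrm e^{-3}$. For $u\ge u_1-1/\gamma$, we have $r(u)\le\mathrm e^{-2}$. We claim that for such $u$ and all $h\ge0$,

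$$\eta(u+h)\le8k\,\eta(u),\qquad k=\mathrm e^{-\gamma h}.$$

Increasing $u$ by $h$ transforms both $\pi$ and $\tilde\pi$ by the map

$$v\longmapsto e_i+\frac{k(v-e_i)}{v_i+k(1-v_i)} .$$

As $\pi_i(u)\ge1/2$, this gives $r(u+h)\le2k\,r(u)$, which proves the claim when $\eta(u)=r(u)$. Otherwise $\eta(u)=|d(u)|<\mathrm e^{-2}$, so $\tilde\pi_i(u)\ge1/2$ as well. On $\{v\in\Delta:v_i\ge1/2\}$ the map has Lipschitz constant at most $(2+4\sqrt2)k\le8k$. This proves the claim.

Let $F=\eta P_x$ and $\vartheta=1-x_i+1/N$. By the claim and (4),

$$F(u+h)\le8F(u)\exp\big(-\gamma\vartheta h-((u+h)^2-u^2)/4\big).$$

Averaging over $u\in[u_1-1/\gamma,u_1]$ with $u+h=u_1$ shows that $F(u_1)\le8\gamma\int_{u_0}^{u_1}F$. Hence, for $u\ge u_1$,

$$F(u)\le C\gamma\,\mathrm e^{-\gamma\vartheta(u-u_1)-(u^2-u_1^2)/4}\int_{u_0}^{u_1}F .$$

The exponential has integral at most $C\min(1,1/(\gamma\vartheta))$ over $u\ge u_1$. Over $u\ge\max(u_1,\gamma/32)$, its integral is at most $C/\gamma$. Integration over $V$ gives

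$$\mathbb E_x[\eta;I=i]\le C\big(1+\min(\gamma,1/\vartheta)\big)E_0,\qquad \mathbb E_x[\eta;I=i,\,u\ge\gamma/32]\le CE_0 .$$

The first bound proves the lemma unless $\vartheta<1/16$ and $\gamma^2\ge3072\log N$. Assume both, so that $x_i>1/2$ and $N>16$. By the second bound, it suffices to show that

$$\mathcal R=\{I=i,\ u<\gamma/32\}$$

contributes at most half of $\mathbb E_x[\eta;I=i]$.

*Raising four coordinates.* Let $w$ have its largest coordinate at $i$. We claim that there is a set $J\ni i$, with $|J|\le4$, such that

$$\eta(w)\le N^2\,\eta(w+h1_J)\qquad\text{for all }h\ge0 .$$

Such a shift keeps the largest coordinate at $i$. Put $d_{jl}=\tilde\pi_j\pi_l-\tilde\pi_l\pi_j$. The identities $d_j=\sum_ld_{jl}$ and $d_{jl}=d_j\pi_l-d_l\pi_j$ give

$$\max_{j,l}|d_{jl}|\le|d|\le N^2\max_{j,l}|d_{jl}| .$$

Include a maximizing pair $j,l$ in $J$. The shift multiplies $\pi_j,\pi_l$ by a common factor of at least $1$, and does the same for $\tilde\pi_j,\tilde\pi_l$. So $|d_{jl}|$ does not decrease, and $|d|$ falls by a factor of at most $N^2$.

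If $r=1-\pi_i$, also include the index of the largest entry of $\pi$ outside $i$. Then $r$ falls by a factor of at most $N$. Otherwise include the index of the second largest entry of $w$, and $r$ does not fall. This proves the claim.

Let $W^\circ$ be the projection of $W$ onto $\vec1^{\,\perp}$. The shift moves it by $hv$, where $v=1_J-(|J|/N)\vec1$. We have $|v|^2\le4$ and $\langle v,x\rangle\ge1/4$. On $\mathcal R$, every coordinate satisfies $W_j^\circ\le W_i^\circ=\beta u\le\gamma/32$, so $\langle v,W^\circ\rangle\le\gamma/8$. For $h=\gamma/32$, the shift therefore increases the log-density of $W^\circ$ by

$$h\langle v,\gamma x-W^\circ\rangle-\frac{h^2|v|^2}2\ge\frac{h\gamma}8-2h^2=\frac{\gamma^2}{512}.$$

There are at most $N^3$ possible sets $J$. Changing variables for each of them,

$$\mathbb E_x[\eta;\mathcal R]\le N^2\sum_J\mathbb E_x[\eta(W+h1_J);\mathcal R]\le N^5\mathrm e^{-\gamma^2/512}\,\mathbb E_x[\eta;I=i].$$

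The last factor $N^5\mathrm e^{-\gamma^2/512}$ is at most $1/N\le1/2$. ∎

**Lemma A.6 (One-token inequality).** *For every law of $X$ and all $\nu,\tilde\nu\in\Delta$, we have $\Lambda\le C\Gamma^2Q$.*

*Proof.* By bounded convergence, both sides are continuous in $\nu,\tilde\nu$. We may therefore assume positive entries. Multiply Lemma A.5 by $\varsigma(x_i)\ge0$, sum over $i$, and average over $x$. With Cauchy–Schwarz and Lemma A.3, this gives

$$\mathbb E[\eta S]\le C\Gamma\,\mathbb E[\eta S;\mathcal A]\le C\Gamma\sqrt{Q\,\mathbb E\eta^2}.$$

Insert this into Lemma A.4 and maximize over the value of $\mathbb E\eta^2$. ∎

### A.3 Proof of Theorem 3.1

Fix a position $\ell$ and condition on $W^{-\ell}=(W^k)_{k\ne\ell}$. The noise $\xi^\ell$ remains standard Gaussian and independent of $X^\ell$. For every prior $p$,

$$\pi_i^{p,\ell}\propto\nu_i\,\mathrm e^{\gamma W_i^\ell},\qquad \nu_i\propto\sum_{y:\,y^\ell=e_i}p(y)\exp\Big(\gamma\sum_{k\ne\ell}\langle W^k,y^k\rangle\Big).$$

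The vector $\nu$ depends only on $W^{-\ell}$, so Section A.2 applies conditionally. Write $Q_\ell=\mathbb E|\hat\pi^\ell-\pi^{*\ell}|^2$.

**Part (a).** Use the same $X$ and $\xi$ at all levels, so that $\gamma W=\gamma^2X+\gamma\xi$. Differentiation and integration by parts give

$$\frac{\mathrm d}{\mathrm d\gamma}\mathbb E\log Z_p(\gamma W)=\mathbb E\langle\pi^p,2\gamma X+\xi\rangle=\gamma\sum_\ell\mathbb E\big[2\langle\pi^{p,\ell},X^\ell\rangle+1-|\pi^{p,\ell}|^2\big].$$

Thus $\Psi(\gamma)=\mathbb E\log\big(Z_p(\gamma W)/Z_{p^*}(\gamma W)\big)$ satisfies $\Psi(0)=0$ and

$$\Psi'(\gamma)=\gamma\sum_\ell\mathbb E\big[|X^\ell-\pi^{*\ell}|^2-|X^\ell-\pi^{p,\ell}|^2\big].\tag{9}$$

Apply Lemma A.6 conditionally at each position, then Lemmas A.2 and A.1:

$$\Psi'(\gamma)\le C\gamma\Gamma^2\sum_\ell Q_\ell\le\frac{CN}{\log N}\,\mathcal G_\gamma(\mu).$$

Among the largest coordinates of $X^\ell$, choose the one with the largest noise coordinate, and let $Y^\ell$ be its token. Then $Y\sim\bar p_\mu$. Almost surely, $\langle\gamma W,Y-y\rangle\to\infty$ as $\gamma\to\infty$ for every sequence $y\ne Y$. Hence, if $p$ has full support,

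$$\log\frac{Z_p(\gamma W)}{Z_{p^*}(\gamma W)}\longrightarrow\log\frac{p(Y)}{p^*(Y)}\in(-\infty,\infty].$$

The left side is at least $\log\min_yp(y)$. Fatou's lemma gives

$$\mathbb E\log\frac{p(Y)}{p^*(Y)}\le\frac{CN}{\log N}\,\mathcal L^\tau_{\rm IDLM}(\mu).$$

Take $p=(1-\delta)\bar p_\mu+\delta\,\mathrm{Unif}(\mathcal V^L)$. The left side is then at least $D_{\rm KL}(\bar p_\mu\|p^*)+\log(1-\delta)$. Letting $\delta\to0$ proves (a), including when the divergence is infinite.

**Part (b).** Let $\gamma\in[1/2,1]$. By Lemma A.2, $\kappa\ge c/N$ and $1-1/\rho\ge c$. The latter implies $\varsigma(y)\ge c\,y(1-y)$.

If $x\in\Delta$ and $x_i\ge x_j$, then both $\mathbb P_x(I=i)\ge\mathbb P_x(I=j)$ and $x_i(1-x_i)\ge x_j(1-x_j)$. Chebyshev's sum inequality gives

$$\mathbb E_x\,\varsigma(x_I)\ge\frac cN\,(1-|x|^2).$$

The second claim of Lemma A.3 and Jensen's inequality now yield

$$Q_\ell\ge cN^{-2}\big(\mathbb E[1-|X^\ell|^2]\big)^2 .$$

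Apply Lemma A.1 and integrate over $\gamma\in[1/2,1]$.

**Part (c).** If $\mu=p^*$, the gap vanishes by definition. Conversely, suppose $\mathcal G_\gamma(\mu)=0$. Then every $Q_\ell$ is zero. By Lemma A.3, $\varsigma(X^\ell_{I^\ell})=0$ almost surely on the event that the two largest coordinates of $W^\ell$ differ by at most $3/\gamma$.

Given $X$, the intersection of this event with $\{I^\ell=i\}$ has positive probability for every $i$. Hence $\varsigma(X_i^\ell)=0$ almost surely for all $i$ and $\ell$. Since $\rho>1$, the law $\mu$ is supported on $\mathcal V^L$.

The maps $T_i$ fix vertices, so now $\hat\pi=\pi^\mu$. Thus $\nabla\log Z_\mu=\nabla\log Z_{p^*}$ almost everywhere, and by continuity everywhere. Both partition functions equal $1$ at the origin, so they coincide. Distinct exponentials are linearly independent, which gives $\mu=p^*$. ∎

### A.4 Proof of Theorem 3.2

The formula in Lemma A.1 does not involve $\tau$.

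In the example, $D_{\rm KL}(\mu\|p^*)=\log2$. Put $z=\gamma\sqrt L$. At every position,

$$\varepsilon:=\hat\pi^\ell-\pi^{*\ell}=R(e_1-e_2),\qquad R=\frac1{1+\mathrm e^h},\qquad h=\gamma\sum_k(W_1^k-W_2^k)\sim\mathcal N(z^2,2z^2).$$

Differentiating the Gaussian density gives $a'=\mathbb E_{e_1}[\xi_1;I=1]$. In particular, $a'\le1$ and $a'(0)=M_N/N$. As $\gamma\to0$, it follows that

$$\frac{\sigma(\rho-1)^2}\gamma=\frac{\rho\,\alpha a'}{\gamma\,a(1-a)}\longrightarrow\chi_N .$$

Fix $z$ and let $L\to\infty$. Then $\rho\to1$, so all scores tend to $1$ uniformly. The pair $(I^1,h)$ converges in law to an independent pair with uniform first component, because position $1$ contributes a vanishing amount to $h$. Also,

$$\frac1N\sum_i\sum_{j\ne i}(\varepsilon_j-\varepsilon_i)^2=2|\varepsilon|^2=4R^2 .$$

Lemma A.1 and the Taylor formula for $D$ therefore give

$$L^{-1/2}\,\mathcal G_{z/\sqrt L}(\mu)\longrightarrow2\chi_N\,z\,\mathbb ER^2 .$$

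To integrate this limit, use $\alpha\le2\gamma$, $a\ge1/N$ and $1-a\ge\Phi(-\gamma/\sqrt2)\ge c\,\mathrm e^{-\gamma^2}$. These imply $\sigma\rho(\rho-1)^2\le C_N\gamma\,\mathrm e^{3\gamma^2}$, where $C_N$ depends only on $N$. Moreover, $\mathbb ER^2\le\mathbb E\,\mathrm e^{-h/2}=\mathrm e^{-z^2/4}$. For $L\ge24$, the rescaled gap is thus at most $C_Nz\,\mathrm e^{-z^2/8}$. By dominated convergence,

$$\mathcal L^\tau_{\rm IDLM}(\mu)\longrightarrow\chi_N\int_0^\infty2z\,\mathbb ER^2\,\mathrm dz .$$

Identity (9), with $L=1$ and $p=\mu$, shows that $2z\,\mathbb ER^2$ is the derivative of $\log2-\mathbb E\log(1+\mathrm e^{-h})$. This function vanishes at $z=0$. It tends to $\log2$, since $\log(1+\mathrm e^{-h})\le\mathrm e^{-h/2}$. This proves the limit.

The standard bound $M_N^2\le2\log N$ gives $\chi_N\le8(\log N)/N$. Finally, let $\xi^\circ$ be the projection of a standard Gaussian vector onto $\vec1^{\,\perp}$, and let $I$ be its argmax. Then $M_N=\mathbb E\langle\xi^\circ,e_I-\vec1/N\rangle$. Cauchy–Schwarz gives $M_N^2\le(N-1)^2/N$. The inequality is strict because $\xi^\circ$ is not a constant multiple of $e_I-\vec1/N$. Hence $\chi_N<1$. ∎

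### A.5 Proof of Corollary 3.3

Given $X$, the categorical and rounded tokens at position $\ell$ differ with probability $1-\max_iX_i^\ell\le1-|X^\ell|^2$. A union bound, Cauchy–Schwarz and Theorem 3.1(b) give

$$\mathrm{TV}(p^{\rm cat}_\mu,\bar p_\mu)\le C\sqrt{LN^3\,\mathcal L^\tau_{\rm IDLM}(\mu)} .$$

By Pinsker's inequality and Theorem 3.1(a), $\mathrm{TV}(\bar p_\mu,p^*)$ satisfies the same bound. The triangle inequality proves the first claim.

For the second, take $L=1$, $N=2$, $p^*=\delta_{e_1}$ and $\mu=\delta_{(3/4,1/4)}$. Then $D_{\rm KL}(p^{\rm cat}_\mu\|p^*)=\infty$.

On $\{I=1\}$, the teacher score is $1/\rho$ and the student score lies in $[1/\rho,1]$, so their divergence $D$ is at most $\log\rho$. On $\{I=2\}$, the teacher score is $\rho$ and the divergence is at most $\rho$. The latter event has probability at most $\mathrm e^{-\gamma^2/16}$. Hence

$$\mathcal G_\gamma(\mu)\le\sigma\big(\log\rho+\rho\,\mathrm e^{-\gamma^2/16}\big).$$

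Here $b=\Phi(-\gamma/\sqrt2)$. For $\gamma\ge1$, we have $\sigma\le C|b'|$, $\rho\le1/b$ and $|b'|/b\le C\gamma$, so this bound is integrable. For $\gamma\le1$, we have $\mathcal G_\gamma(\mu)\le C\sigma(\rho-1)^2\le C\gamma$. The loss is therefore finite. ∎
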